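# Neural Tangent Kernels with Fewer Neurons than the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling spectrally approximates the neural tangent kernel of a two-layer ReLU network on $n$ points in $\mathbb R^d$ with about $s_\lambda$ neurons, where the statistical dimension $s_\lambda$ can be of order $n$ [Lee, Shen, Song, Wang and Yu 20]. Scalar random features achieve the same count, although each neuron supplies $d$ features.

We ask what the additional features are worth. On worst-case near-isotropic data, the answer is a factor $\sqrt d$. Our upper bounds do not depend on the smallest eigenvalue or on the separation of the data, and they depend only polylogarithmically on the regularization parameter.

- For every data matrix $X$, a reweighed ReLU network of width $\widetilde O(\sqrt n\cdot\mathrm{poly}\|X\|)$ approximates the kernel. Importance sampling of ReLU neurons, with any density, can need width $\Omega(n)$ even when $\|X\|=O(1)$.
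- With cosine neurons, width $\widetilde O(\sqrt{s_\lambda}\,\|X\|)$ suffices for the same ReLU kernel. On near-isotropic data this is $\widetilde O(n/\sqrt d)$.
- For every polynomial growth rate of $n\ge d$, some isotropic data sets require width $\Omega(n/\sqrt d)$, whatever the activations and weights.

## 1 Introduction

Kernel ridge regression with the neural tangent kernel (NTK) [JGH18] is a standard model of a wide regularized network. For unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and labels $Y$, its fitted values are $H(H+\lambda I)^{-1}Y$. When the first layer of a two-layer ReLU network is trained, the kernel matrix is

$$H_{ik}=\mathbb E_{g\sim\mathcal N(0,I_d)}\big[\langle x_i,x_k\rangle\,\mathbf 1\{g^\top x_i\ge0,\ g^\top x_k\ge0\}\big].$$

A finite network has its own kernel matrix $\widehat H$, which can replace $H$ if

$$(1-\epsilon)(H+\lambda I)\preceq\widehat H+\lambda I\preceq(1+\epsilon)(H+\lambda I).\tag{1}$$

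Lee, Shen, Song, Wang and Yu [LSS+20] extended the leverage score sampling of [AKM+17] to vector-valued features. They obtained (1) with $\widetilde O(s_\lambda/\epsilon^2)$ reweighed neurons, where $s_\lambda=\mathrm{tr}[H(H+\lambda I)^{-1}]$. Their count does not improve with the length of the feature vector. Yet one neuron contributes a matrix of rank up to $d$, so counting ranks leaves room for a width of $n/d$. That width is known to be nearly sufficient for random data, whose kernel is well conditioned [MZ22].

This work asks how much of the factor $d$ survives without a conditioning assumption. The data must be spread out in some sense, since they could otherwise lie in a plane. We measure this by the spectral norm of $X=[x_1,\dots,x_n]^\top$. Always $\|X\|^2\ge n/d$, and we call the data *near-isotropic* if $\|X\|^2\le2n/d$. Such data may contain near-duplicates and clusters at many scales.

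Our contributions are the following.

- We determine the worst-case width on near-isotropic data with $n\le\mathrm{poly}(d)$. Over all activations it is $\widetilde\Theta(n/\sqrt d)$.
- We show that ReLU neurons attain this width when $n=\widetilde O(d)$. This is a quadratic improvement over leverage score sampling and over every other importance sampling density.
- As a tool, we prove a dimension-free upper bound on $f^\top(H+\lambda I)^{-1}f$ in terms of the local oscillation of $f$.

| Activation | Choice of neurons | Upper bound | Lower bound |
|---|---|---|---|
| ReLU | importance sampling | $n$ [LSS+20] | $n$ (Theorem 3.8) |
| ReLU | arbitrary | $\sqrt n\,(n/d)^{O(1)}$ (Theorem 3.3) | $n/\sqrt d$ (Theorem 3.7) |
| arbitrary | arbitrary | $n/\sqrt d$ (Theorem 3.6) | $n/\sqrt d$ (Theorem 3.7) |

*Table 1: Worst-case width for (1) on near-isotropic data, for constant $\epsilon$ and up to logarithms.*

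## 2 Related work

**Leverage scores.** Any sum of $n\times n$ positive semidefinite matrices has a spectral sparsifier with $O(n/\epsilon^2)$ terms [BSS12, CHS16]. Basu, Kothari, Liu and Meka [BKLM25] sample by operator norm and obtain instance-dependent bounds that can be much smaller. Our last step also samples by operator norm. By Theorem 3.8, this step alone cannot give our result, so we first change the law of the neurons.

**Kernel methods.** Modified Fourier features were studied in [AKM+17, EMM20]. Zandieh et al. [ZHA+21] spectrally approximate a two-layer NTK using $\widetilde O(n/\lambda)$ step features, which they then sketch. Bach [Bac23] compares the leverage scores of neurons and of Fourier features for a common kernel. The idea of realizing a given NTK with a different activation appears in [SAD22].

**Width of neural networks.** For Gaussian ReLU neurons, matrix concentration gives (1) at width $\widetilde O(\|X\|^2/(\lambda+\lambda_{\min}(H)))$, which can far exceed $n$. Width $\widetilde O(n/d)$ suffices for kernel concentration on random data [MZ22] and for memorizing well-dispersed data [BELM20]. Worst-case training bounds such as [MOSW22] are polynomial in $n/\lambda_{\min}(H)$. Dimension-free lower bounds on the smallest eigenvalue for separated data are given and discussed in [BRS26]. We know of no earlier bound for (1) that is polynomially below $s_\lambda$ and uniform in the conditioning.

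**Borrowed tools.** Lemma B.2 is a localized form of Vybíral's variant of the Schur product theorem [Vyb20]. Corollary B.4 uses a determinantal identity from [MDK20]. Section D uses Bang's sign-maximization argument [Ban51] and a Gaussian Hölder inequality [CDP15].

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\circ$ for entrywise products and powers. Set

$$G=XX^\top,\qquad D=\|X\|^2\ge1,\qquad M=(H+\lambda I)^{-1},\qquad L=\log\frac{n^2}{\epsilon\delta\lambda}.$$

We assume $n\ge2$, $0<\lambda\le n$ and $\epsilon,\delta\in(0,1/2]$. When no failure probability appears, $\delta=1/2$. The letters $C,c$ denote positive absolute constants, $g$ is a standard Gaussian vector, and $\widetilde O$ hides powers of $L$.

## 3 Main results

Section 3.1 treats ReLU neurons, Section 3.2 treats cosine neurons, and Section 3.3 states the lower bounds.

**Definition 3.1 (Reweighed network).** A reweighed network of width $m$ is a function $\sum_{r=1}^mc_r\sigma_r(w_r^\top x)$ with fixed coefficients $c_r$ and activations $\sigma_r$. Its tangent kernel with respect to $w_1,\dots,w_m$ is

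$$\widehat H=\sum_{r=1}^m\mathrm{diag}(\gamma_r)\,G\,\mathrm{diag}(\gamma_r),\qquad\gamma_r(i)=c_r\sigma_r'(w_r^\top x_i).$$

The network is an *$(\epsilon,\lambda)$-approximation* if (1) holds.

**Definition 3.2 (Importance sampling).** Let $p$ be the standard Gaussian density and $q$ any positive density. The importance-sampled ReLU network has independent $w_r\sim q$ and $c_r^2=p(w_r)/(m\,q(w_r))$.

The leverage score initialization of [LSS+20] is one choice of $q$.

### 3.1 Kernel approximation with ReLU neurons

**Theorem 3.3 (Square-root width).** Every data set has an $(\epsilon,\lambda)$-approximation by a reweighed ReLU network of width

$$m\le\epsilon^{-4}\sqrt n\,(\|X\|L)^{C}.$$

### 3.2 Kernel approximation with cosine neurons

A different activation gives the sharp dependence on $\|X\|$. The target is still the ReLU kernel $H$.

**Definition 3.4 (Directional statistical dimension).** Let $\tau_i=[H(H+\lambda I)^{-1}]_{ii}$ and

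$$t_\lambda=\max_{\|v\|=1}\sum_{i=1}^n\tau_i\,|\langle v,x_i\rangle|.$$

Since $0\le\tau_i\le1$ and $\sum_i\tau_i=s_\lambda$, we have $t_\lambda\le\min\{s_\lambda,\sqrt{s_\lambda}\,\|X\|\}$.

**Definition 3.5 (Cosine network).** Let

$$a_*=\Big(\frac{16n}{\epsilon\lambda}\Big)^2,\qquad\kappa(a)=\frac1{\pi^2}\int_0^\infty e^{-a(\cosh u-1)}\,du.$$

For $r\in[m]$, independently draw $\log a_r$ uniformly from $[-\log a_*,\log a_*]$ and draw $w_r\sim\mathcal N(0,a_rI_d)$. Put $\sigma_r=-\cos$ and $c_r^2=2\kappa(a_r)\log(a_*)/m$. Add one linear neuron with coefficient $1/2$.

**Theorem 3.6 (Sharp width).** If $m\ge C\epsilon^{-2}L^3(1+t_\lambda)$, the cosine network is an $(\epsilon,\lambda)$-approximation with probability at least $1-\delta$.

### 3.3 Lower bounds

Fix an even $k\ge2$. Let $d=kP+1$ and $n=2^{k+1}NP$, where $P\ge2$ and $1\le N\le P^{k-2}$ are integers. These parameters cover every polynomial growth rate of $n\ge d$.

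**Theorem 3.7 (Arbitrary activations).** There are constants $c_k,d_k>0$ with the following property. If $d\ge d_k$, there is a data set with $X^\top X=\frac ndI$ on which every $(1/2,\lambda)$-approximation with $\lambda\le d^{-1/2}$ has width at least $c_kn/\sqrt d$.

**Theorem 3.8 (Importance sampling).** There is a near-isotropic data set with the following property. For every $\lambda\le10^{-3}/(kn^2)$, every density $q$ and every $m<n/4$, the importance-sampled ReLU network is a $(1/2,\lambda)$-approximation with probability at most $1/4$.

**Remark 3.9 (Scope).** Theorems 3.6 and 3.7 match up to logarithms whenever $n$ and $1/\lambda$ are polynomial in $d$. Theorem 3.3 matches the lower bound only when $n=\widetilde O(d)$. All our results concern the kernel at initialization. By (1), the ridge fitted values of the linearized network are within $2\epsilon\|Y\|$ of those of $H$. We make no claim about nonlinear training.

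## 4 Overview of techniques

**Where the square root comes from.** The cost of sampling a neuron with gate vector $\gamma$ is $\max_{\|v\|=1}f^\top Mf$, where $f_i=\gamma(i)\langle v,x_i\rangle$. The leverage score of [LSS+20] replaces this maximum by a sum over $d$ directions. We show that a bounded even Lipschitz function satisfies $f^\top Mf=\widetilde O(\sum_i|f_i|)$ on every data set. For a smooth gate, the cost is therefore about $\sum_i|\langle v,x_i\rangle|\le\sqrt n\,\|X\|$. This is tight when the data consist of close pairs that are all displaced in the same direction $v$.

**Making one ReLU neuron separate many pairs.** Two points at a tiny distance must be separated by some neuron. A Gaussian neuron almost never separates two such pairs at once, so importance sampling spends one neuron per pair.

We partition the data into small clusters and give each cluster its own perturbation of $g$, of length about $n^{-1/2}$. Each perturbed vector is still exactly Gaussian. We couple the perturbations so that small margins occur in different clusters at the same time. This barely changes the kernel, because most clusters are nearly orthogonal. We then realize almost all the perturbed sign patterns with a single weight vector. Its expected cost is about $\sqrt n$.

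## 5 Conclusion

On worst-case near-isotropic data, the $d$ features of a neuron are worth $\sqrt d$ scalar features. Importance sampling of ReLU neurons can miss this gain entirely. Correlating the activation boundaries recovers it for $n=\widetilde O(d)$, and cosine neurons recover it for all $n$. We do not know whether ReLU neurons achieve width $\widetilde O(n/\sqrt d)$ when $n$ is a larger power of $d$.

**Roadmap.** Section A collects standard tools. Section B bounds the inverse kernel. Sections C and D prove Theorems 3.6 and 3.3. Section E proves the lower bounds.

# Appendix

## A Preliminaries

### A.1 Probability tools

**Lemma A.1 (Matrix Bernstein, from Theorem 6.1.1 in [Tro15]).** Let $Y_1,\dots,Y_m$ be i.i.d. positive semidefinite $n\times n$ matrices with $\|Y_1\|\le b$ and $\|\mathbb EY_1\|\le2$. For $0<t\le1$,

$$\Pr\Big[\Big\|\frac1m\sum_rY_r-\mathbb EY_1\Big\|\ge t\Big]\le2n\,e^{-mt^2/(5b)}.$$

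**Lemma A.2 (Theorem 1 in [CDP15], scalar case).** Let $\xi_1,\dots,\xi_n$ be jointly Gaussian, with standard marginals and covariance at most $DI$. For nonnegative measurable $F_k$,

$$\mathbb E\prod_kF_k(\xi_k)\le\prod_k\big(\mathbb EF_k(\xi_k)^D\big)^{1/D}.$$

**Lemma A.3 (Two slabs).** For non-parallel unit vectors $u,u'$,

$$\Pr\big[|g^\top u|\le t,\ |g^\top u'|\le t'\big]\le\frac{tt'}{\sqrt{1-\langle u,u'\rangle^2}}.$$

*Proof.* The joint density is at most $(2\pi)^{-1}(1-\langle u,u'\rangle^2)^{-1/2}$. ∎

### A.2 Two representations of the neural tangent kernel

The Gaussian orthant formula gives $H_{ik}=\frac t4+\frac{t\arcsin t}{2\pi}$ at $t=G_{ik}$. Expanding the arcsine,

$$H=\frac G4+\sum_{j\ge0}h_j\,G^{\circ(2j+2)},\qquad h_j\ge c\,(j+1)^{-3/2}.\tag{2}$$

Every term is positive semidefinite.

**Lemma A.4.** Let $[K_a]_{ik}=G_{ik}^2\,e^{-a(1-G_{ik}^2)}$. Then $K_a\succeq0$ and $\int_1^\infty a^{-3/2}K_a\,da\preceq CH$.

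*Proof.* We have $K_a=\sum_je^{-a}\frac{a^j}{j!}G^{\circ(2j+2)}$. After integration, the $j$-th coefficient is at most $1$ for $j=0$ and at most $\Gamma(j-\frac12)/j!\le Cj^{-3/2}$ for $j\ge1$. Compare with (2). ∎

**Lemma A.5.** Let $\Phi_a(g)=\mathrm{diag}(\sin(\sqrt a\,Xg))X$. Then $\kappa(a)\le a^{-1/2}$ and

$$H=\frac G4+\int_0^\infty\kappa(a)\,\mathbb E\big[\Phi_a(g)\Phi_a(g)^\top\big]\,\frac{da}a.$$

*Proof.* The bound on $\kappa$ follows from $\cosh u-1\ge u^2/2$. The expectation has entries $te^{-a}\sinh(at)$ at $t=G_{ik}$. For $|t|<1$,

$$\int_0^\infty\kappa(a)e^{-a}\cosh(at)\,da=\frac1{\pi^2}\int_0^\infty\frac{\cosh u}{\cosh^2u-t^2}\,du=\frac1{2\pi\sqrt{1-t^2}},$$

where the first step integrates in $a$ and the second changes variable to $\sinh u$. Integrating from $0$ to $t\in[-1,1]$ gives $\int_0^\infty\kappa(a)e^{-a}\sinh(at)\,da/a=\arcsin(t)/(2\pi)$. ∎

## B A dimension-free bound on the inverse kernel

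### B.1 Definitions

Let $z_i=x_ix_i^\top/\sqrt2$ and $\mathrm{dist}(i,k)=\|z_i-z_k\|_F=\sqrt{1-G_{ik}^2}$. Note that

$$\min_\pm\|x_i\pm x_k\|\le\sqrt2\,\mathrm{dist}(i,k).$$

**Definition B.1 (Local energy).** Let $f\in\mathbb R^n$, $\mu\in(0,1]$ and $J=\lceil\log_2(1/\mu)\rceil$. Define

$$\mathrm{osc}_i(r)=\max_{k:\,\mathrm{dist}(i,k)\le r}|f_i-f_k|,\qquad\mathcal E_i(f)=f_i^2+\sum_{j=0}^J2^j\min\{|f_i|,\mathrm{osc}_i(2^{-j})\}^2.$$

### B.2 A localized Schur product inequality

**Lemma B.2.** Let $\psi_1,\dots,\psi_n$ be real unit vectors in $L^2(\Omega)$. Let $F$ be bounded and measurable, with $|F|\le b_i$ wherever $\psi_i\ne0$. Put $u_i=\int F\psi_i^2$ and $K_{ik}=G_{ik}^2\langle\psi_i,\psi_k\rangle^2$. Then for all $\alpha\in\mathbb R^n$,

$$\langle\alpha,u\rangle^2\le\Big(\sum_ib_i^2\Big)\,\alpha^\top K\alpha.$$

*Proof.* Order the indices so that $b_1\le\dots\le b_n$. Apply Gram–Schmidt to the functions $\phi_i=\psi_ix_i\in L^2(\Omega;\mathbb R^d)$. This gives $q_1,\dots,q_n$, where $q_i=0$ if $\phi_i$ depends on its predecessors. Each $q_i$ is supported where $|F|\le b_i$, so $\|Fq_i\|\le b_i$.

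Let $T=\sum_i\alpha_i\langle\phi_i,\cdot\rangle\phi_i$. Then

$$\langle\alpha,u\rangle=\sum_i\langle Fq_i,Tq_i\rangle,\qquad\sum_i\|Tq_i\|^2=\alpha^\top K\alpha.$$

Cauchy–Schwarz completes the proof. ∎

### B.3 Main result

**Theorem B.3.** For all $f\in\mathbb R^n$ and $\mu\in(0,1]$,

$$f^\top(H+\mu I)^{-1}f\le C\sqrt{\log(2n/\mu)}\,\sum_i\mathcal E_i(f).$$

*Proof.* Let $R=C\sqrt{\log(2n/\mu)}$ with $C$ large, and fix $\xi\in[1,4]$. For $y\in\mathbb R^{d\times d}$, let $\nu(y)$ be the smallest index of a point $z_k$ nearest to $y$.

*Smoothing at each scale.* For $-1\le j\le J$, let $y\sim\mathcal N(z_i,\,4^{-j}(\xi R^2)^{-1}I)$. If $\mathrm{dist}(i,k)>2^{-j}$, then $\nu(y)=k$ forces a one-dimensional standard Gaussian to exceed $R/2$. Hence the event

$$\mathrm{dist}(i,\nu(y))\le2^{-j}$$

fails with probability at most $ne^{-R^2/8}$. Let $P_{ij}$ be the law of $y$ conditioned on this event.

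For $j\ge0$, let $F_j(y)$ be an element of smallest modulus in $\{f_k:\mathrm{dist}(k,\nu(y))\le2^{-j}\}$. Under $P_{ij}$ this set contains $f_i$, so

$$|F_j(y)|\le|f_i|,\qquad|F_j(y)-f_i|\le\mathrm{osc}_i(2^{1-j}).\tag{3}$$

Put $F_{-1}=0$ and $u_i^{(j)}=\mathbb E_{P_{ij}}F_j$. Then

$$f=\sum_{j=0}^J\big(u^{(j)}-u^{(j-1)}\big)+\big(f-u^{(J)}\big).$$

*One difference.* Apply Lemma B.2 with $\psi_i^2$ the density of $P_{ij}\otimes P_{i,j-1}$, $\psi_i\ge0$, and $F(y,y')=F_j(y)-F_{j-1}(y')$. By (3), we may take

$$b_{i0}=|f_i|,\qquad b_{ij}=2\min\{|f_i|,\mathrm{osc}_i(2^{2-j})\}\quad(j\ge1).$$

The square roots of the densities of $\mathcal N(z,vI)$ and $\mathcal N(z',vI)$ have inner product $e^{-\|z-z'\|_F^2/(8v)}$. Without the conditioning, the matrix in Lemma B.2 would therefore be $K_{a_j}$, where $a_j=\frac5{16}\xi R^24^j$.

Conditioning removes mass at most $\beta=2ne^{-R^2/8}$, so it moves each $\psi_i$ by at most $\sqrt{2\beta}$. The matrix changes by at most $4n\sqrt{2\beta}\le\mu$ in norm. Thus

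$$\langle\alpha,u^{(j)}-u^{(j-1)}\rangle^2\le\Big(\sum_ib_{ij}^2\Big)\,\alpha^\top(K_{a_j}+\mu I)\alpha.$$

*Summing the scales.* By Cauchy–Schwarz,

$$\langle\alpha,f\rangle^2\le\Big(\sum_{i,j}2^jb_{ij}^2+\frac{\|f-u^{(J)}\|^2}\mu\Big)\Big(\sum_j2^{-j}\alpha^\top K_{a_j}\alpha+3\mu\|\alpha\|^2\Big).$$

By (3) and $1/\mu\le2^J$, the first factor is at most $C\sum_i\mathcal E_i(f)$ for every $\xi$.

Now average over $\xi$ uniform in $[1,4]$. The ranges of the $a_j$ lie in $[1,\infty)$ and have disjoint interiors, so

$$\mathbb E_\xi\sum_j2^{-j}K_{a_j}\preceq2R\int_1^\infty a^{-3/2}K_a\,da\preceq CRH,$$

where the second step is Lemma A.4. Taking $\alpha=(H+\mu I)^{-1}f$ proves the theorem. ∎

**Corollary B.4.** With $\mu=\lambda/n$ in Definition B.1,

$$f^\top Mf\le C\sqrt L\,\sum_i\Big(\tau_i+\frac1n\Big)\mathcal E_i(f).$$

*Proof.* Let $K=H+\mu I$. Draw $Z\subseteq[n]$ with probability proportional to $\det(K_Z/\lambda)$, where $K_Z$ is the principal submatrix. The normalizing constant is $\det(I+K/\lambda)$. Replacing $K$ by $K+tff^\top$ in this identity and differentiating at $t=0$ gives

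$$\mathbb E\big[f_Z^\top K_Z^{-1}f_Z\big]=f^\top(K+\lambda I)^{-1}f\ge\tfrac12f^\top Mf.$$

By Cramer's rule, $\Pr[i\in Z]=[K(K+\lambda I)^{-1}]_{ii}\le\tau_i+1/n$. Apply Theorem B.3 to the points in $Z$ and take expectations. Removing points can only decrease $\mathcal E_i(f)$. ∎

## C Kernel approximation with cosine neurons

Let $R=C\sqrt L$ with $C$ large. Call $g$ *tame* if $|g^\top x_i|\le R$ and $|g^\top(x_i\pm x_k)|\le R\|x_i\pm x_k\|$ for all $i,k$. This fails with probability at most $4n^2e^{-R^2/2}$.

### C.1 Upper bounding the cost of one neuron

**Lemma C.1.** If $g$ is tame, then $\|M^{1/2}\Phi_a(g)\|^2\le CL\sqrt a\,(1+t_\lambda)$.

*Proof.* Fix a unit vector $v$. Let $b=R\sqrt a$ and $f=\Phi_a(g)v$, so that $f_i=\sin(\sqrt a\,g^\top x_i)\langle v,x_i\rangle$. This expression is even in $x_i$, and tameness gives

$$|f_i|\le\min\{b,|\langle v,x_i\rangle|\},\qquad|f_i-f_k|\le2b\min_\pm\|x_i\pm x_k\|\le3b\,\mathrm{dist}(i,k).$$

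Split the sum defining $\mathcal E_i(f)$ at $2^j=3b/|f_i|$. The two parts are bounded by geometric series, which give

$$\mathcal E_i(f)\le13b|f_i|\le13b\,|\langle v,x_i\rangle|.$$

Apply Corollary B.4 and maximize over $v$. ∎

### C.2 Main result

*Proof of Theorem 3.6.* Write $w_r=\sqrt{a_r}\,g_r$ and

$$Y_r=2\kappa(a_r)\log(a_*)\,M^{1/2}\Phi_{a_r}(g_r)\Phi_{a_r}(g_r)^\top M^{1/2}.$$

The linear neuron contributes $G/4$ exactly. It remains to show that $\frac1m\sum_rY_r$ is within $\epsilon$ of $M^{1/2}(H-G/4)M^{1/2}$. There are three sources of error.

First, $\mathbb EY_r$ omits the scales outside $[1/a_*,a_*]$ in Lemma A.5. Since $\mathbb E\|\Phi_a\|_F^2\le n\min\{a,1\}$, the omitted part of $H$ has trace at most $4n/\sqrt{a_*}=\epsilon\lambda/4$. It causes an error of at most $\epsilon/4$.

Second, let $Y_r'=Y_r\mathbf 1\{g_r\text{ is not tame}\}$. Always $\mathrm{tr}\,Y_r\le e^{O(L)}$, so our choice of $R$ gives $\mathbb E\,\mathrm{tr}\,Y_r'\le\epsilon\delta/8$. By Markov's inequality, with probability at least $1-\delta/2$ both $\frac1m\sum_rY_r'$ and its mean have norm at most $\epsilon/4$. As both are positive semidefinite, so does their difference.

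Third, Lemma C.1, $\kappa(a)\le a^{-1/2}$ and $\log a_*\le4L$ give $\|Y_r-Y_r'\|\le CL^2(1+t_\lambda)$. By Lemma A.1, the average of these matrices is within $\epsilon/4$ of its mean with probability at least $1-\delta/2$. ∎

## D Kernel approximation with ReLU neurons

### D.1 Preliminaries

Let $Q=DL\ge2$. In this section, $u\lesssim v$ means $u\le Q^Cv$ for an absolute constant $C$. Table 2 lists the parameters. The absolute constant $C_1$ is chosen first and $C_0$ last, both large. The constants hidden in $\lesssim$ do not depend on $C_0$.

| $R$ | $\eta$ | $N$ | $\rho$ | $\ell$ | $\theta$ | $\mu$ |
|---|---|---|---|---|---|---|
| $C_1\sqrt L$ | $1/(C_1Q)$ | $D/\eta^2$ | $\epsilon^2Q^{-C_0}$ | $\rho/\sqrt n$ | $13N\rho$ | $\lambda/n^2$ |

*Table 2: Parameters of Section D.*

Put $s_i(w)=\mathrm{sgn}(w^\top x_i)$, and let $\Psi(w)$ have rows $s_i(w)x_i^\top$. If no $w^\top x_i$ vanishes, the two ReLU neurons $\pm w$ with $c_r^2=1/2$ have kernel

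$$K(w)=\tfrac14\big(G+\Psi(w)\Psi(w)^\top\big).$$

In particular, $H=\mathbb EK(g)$. Most of this section proves the following lemma.

**Lemma D.1 (A cheaper law for the neurons).** There is a random vector $w$, almost surely orthogonal to no $x_i$, such that

$$\big\|M^{1/2}(\mathbb EK(w)-H)M^{1/2}\big\|\lesssim\sqrt\rho,\qquad\mathbb E\big\|M^{1/2}K(w)M^{1/2}\big\|\lesssim\sqrt n/\rho.$$

If $\rho<n^{-1/2}$, take $w=g$. The second quantity is then at most $s_\lambda\le n<\sqrt n/\rho$. From now on we assume $\rho\ge n^{-1/2}$, so $\mu\le1/n\le\ell$.

### D.2 Clusters and local coordinates

Join $i$ and $k$ when $\min_\pm\|x_i\pm x_k\|\le1/(8D)$, and call the connected components *clusters*. A cluster has at most $2D$ points. Otherwise $\lfloor2D\rfloor+1$ of them would lie, up to sign, within distance $1/4$ of one point $x$, giving $\|Xx\|^2>D$.

Negating a data point changes none of $\Psi$, $D$ and $\mathrm{dist}$. In the construction below we may therefore negate points along a spanning tree of each cluster, keeping $M$ fixed. Every cluster then has diameter at most $1/4$. Points in different clusters satisfy $\mathrm{dist}(i,k)>1/(12D)$.

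The *margin* of a vector $u$ on a cluster $\mathcal C$ is $h_{\mathcal C}(u)=\min_{i\in\mathcal C}|u^\top x_i|$.

Let $b=(i,k)$ range over the ordered pairs that lie in a common cluster, denoted $\mathcal C(b)$. There are at most $2Dn$ such pairs. Define a matrix $B$ with rows $B_b$, functions $\chi_b$ and vectors $y_b$ as follows.

- If $i=k$, let $B_b=e_i^\top$, $\chi_b=s_i$ and $y_b=0$.
- If $i\ne k$, let $d_b=\|x_i-x_k\|+\mu$ and
$$B_b=\frac{(e_i-e_k)^\top}{\sqrt{d_b}},\qquad\chi_b=\frac{s_i-s_k}{\sqrt{d_b}},\qquad y_b=\frac{x_i-x_k}{\sqrt{d_b}}.$$

Row $b$ of $Z(w):=B\Psi(w)$ is then

$$Z_b(w)=\chi_b(w)\,x_i+s_k(w)\,y_b.$$

Note that $\|y_b\|\le1$ and $\chi_b^2\le4/\mu$.

**Lemma D.2.** The following hold.

1. If $\alpha^\top(H+\lambda I)\alpha=1$, then $\alpha=B^\top a$ for some $a$ with $\|a\|\lesssim1$.
2. For all scalars $\xi_b,\xi_b'$,
$$\Big\|\sum_{b=(i,k)}(\xi_bx_i+\xi_b'y_b)\Big\|^2\lesssim\sum_b\big(\xi_b^2+\sqrt n\,\xi_b'^2\big).$$
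3. Let $\mathcal C=\mathcal C(b)$. Let $u$ be a data point outside $\mathcal C$, or a normalized nonzero difference of two points of $\mathcal C$. For $t\ge\ell$,
$$\Pr\big[h_{\mathcal C}(g)\le\ell,\ |g^\top u|\le t\big]\lesssim\ell t,\qquad\mathbb E\big[\chi_b(g)^2\,\mathbf 1\{|g^\top u|\le t\}\big]\lesssim t.$$

*Proof.* (1) In $\mathcal E_i(f)$, the scales $2^{-j}\ge1/(12D)$ contribute at most $24Df_i^2$. Smaller scales involve only the cluster of $i$. They contribute at most $C\sum_k(f_i-f_k)^2/d_{(i,k)}$, summed over the other points of that cluster. Theorem B.3 gives

$$M\preceq(H+\mu I)^{-1}\preceq Q^CB^\top B.$$

Hence $M^{1/2}=B^\top T$ for some $T$ with $\|T\|\lesssim1$. Take $a=TM^{-1/2}\alpha$.

(2) For a unit vector $v$, we have $\sum_b\langle x_i,v\rangle^2\le2D^2$ and

$$\sum_b\langle y_b,v\rangle^2\le\sum_b|\langle x_i-x_k,v\rangle|\le4D\sqrt{nD}.$$

Now apply Cauchy–Schwarz.

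(3) Every $i\in\mathcal C$ satisfies $\sqrt{1-\langle u,x_i\rangle^2}\ge1/(12D)$. For a normalized difference, this holds because $|\langle u,x_i\rangle|\le1/8+1/4$. Lemma A.3 and a union bound give the first estimate.

The second estimate is immediate if $i=k$. Otherwise, $\chi_b(g)\ne0$ implies $|g^\top x_i|\le|g^\top(x_i-x_k)|$. The right side is at most $Rd_b$, except with probability at most $\mu/n$. By Lemma A.3, the expectation is at most $\frac4{d_b}(12DRd_bt+\mu/n)\lesssim t$. ∎

### D.3 Coupling the margins of the clusters

Draw $g$ and an independent $U$, uniform on $(0,1)$. For each cluster $\mathcal C$, fix one of its points $x_{\mathcal C}$. On the line $g+\mathbb Rx_{\mathcal C}$, take the segment where $\langle\cdot,x_{\mathcal C}\rangle$ lies in the same cell of the grid $\ell\mathbb Z$ as $g^\top x_{\mathcal C}$. Equip this segment with the conditional Gaussian law.

Let $h$ be the $U$-quantile of $h_{\mathcal C}$ under this law. Draw $g_{\mathcal C}$ from the same law, conditioned on $h_{\mathcal C}=h$. **All clusters use the same $U$.**

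Given the segment, $g$ and $g_{\mathcal C}$ are independent and have the same law. So the pair $(g,g_{\mathcal C})$ is exchangeable, $g_{\mathcal C}$ is standard Gaussian, and $\|g_{\mathcal C}-g\|\le\ell$.

Suppose $|g^\top x_{\mathcal C}|\le R$. The conditional density is then at most $e^{\ell(R+\ell)}/\ell\le3/\ell$. Since $\langle x_i,x_{\mathcal C}\rangle\ge1/2$ for $i\in\mathcal C$, the event $h_{\mathcal C}\le t$ has conditional probability at most $24Dt/\ell$. Therefore

$$h_{\mathcal C}(g_{\mathcal C})\ge\frac{U\ell}{24D}.\tag{4}$$

Let $\widetilde Z$ be the matrix with rows $Z_b(g_{\mathcal C(b)})$.

**Lemma D.3 (The coupling barely changes the kernel).**

$$\big\|\mathbb E\,\widetilde Z\widetilde Z^\top-\mathbb E\,Z(g)Z(g)^\top\big\|_F\lesssim\rho.$$

*Proof.* Entries within one cluster agree exactly. Let $b=(i,k)$ and $b'=(i',k')$ lie in different clusters $\mathcal C$ and $\mathcal C'$. Write $\partial F=F(g_{\mathcal C})-F(g)$ and $\partial'F=F(g_{\mathcal C'})-F(g)$. The $(b,b')$ entry of the difference is

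$$\begin{aligned}&\mathbb E\langle\partial Z_b,Z_{b'}(g)\rangle+\mathbb E\langle Z_b(g),\partial'Z_{b'}\rangle+\mathbb E\langle\partial Z_b,\partial'Z_{b'}\rangle\\&\quad=-\tfrac12\mathbb E\langle\partial Z_b,\partial Z_{b'}\rangle-\tfrac12\mathbb E\langle\partial'Z_b,\partial'Z_{b'}\rangle+\mathbb E\langle\partial Z_b,\partial'Z_{b'}\rangle,\end{aligned}$$

where the equality follows from exchangeability.

All three integrands on the right vanish outside the event $E=\{h_{\mathcal C}(g)\le\ell,\ h_{\mathcal C'}(g)\le\ell\}$. By Lemma D.2(3), $\Pr[E]\lesssim\ell^2$.

Each $g^*\in\{g,g_{\mathcal C},g_{\mathcal C'}\}$ is standard Gaussian, and on $E$ it has margin at most $2\ell$ on both clusters. The same lemma gives $\mathbb E[\chi_b(g^*)^2\mathbf 1_E]\lesssim\ell$, and likewise for $b'$. By Cauchy–Schwarz, the absolute value of the entry is

$$\lesssim\ \ell\,|\langle x_i,x_{i'}\rangle|+\ell^{3/2}\big(|\langle x_i,y_{b'}\rangle|+|\langle y_b,x_{i'}\rangle|\big)+\ell^2.$$

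Since $\sum_b\langle x_i,v\rangle^2\le2D^2\|v\|^2$, the squared entries sum to $\lesssim n\ell^2+n\ell^3+n^2\ell^4\lesssim\rho^2$. ∎

### D.4 Realizing the coupled signs with one weight vector

Call $i$ and $k$ *neighbors* if $|G_{ik}|>\eta$. Each point has at most $N$ neighbors, because $\sum_kG_{ik}^2\le D$. Define

$$W_i=\sum_{k\text{ not a neighbor of }i}|G_{ik}|\,\mathbf 1\{|g^\top x_k|\le3\ell\}.$$

Call $g$ *regular* if it is tame, as in Section C, and $W_i\le1/8$ for all $i$. We have

$$\mathbb E\,e^{W_i/(D\eta)}\le\prod_k\big(1+6\ell|G_{ik}|/\eta\big)^{1/D}\le e^{6\rho/\eta}\le e,$$

where the first step uses Lemma A.2 and the second uses $\sum_k|G_{ik}|\le\sqrt{nD}$. Hence $\Pr[W_i>1/8]\le e^{1-C_1L/8}$. For large $C_1$,

$$\Pr[g\text{ is not regular}]\le\mu/n.\tag{5}$$

Let $\mathcal U_{\mathcal C}$ consist of the normalized nonzero differences within $\mathcal C$ and the points outside $\mathcal C$ that have a neighbor in $\mathcal C$. Then $|\mathcal U_{\mathcal C}|\lesssim1$. We call a cluster $\mathcal C$

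- *inactive* if $h_{\mathcal C}(g)>\ell$;
- *good* if $h_{\mathcal C}(g)\le\ell$ and $|g^\top u|>\theta$ for all $u\in\mathcal U_{\mathcal C}$;
- *bad* otherwise.

**Lemma D.4.** If $g$ is regular, there is a vector $w$ with $\|w-g\|\le1$ and the following properties.

1. On every inactive or good cluster $\mathcal C$, the vector $w$ has the same signs as $g_{\mathcal C}$, and $h_{\mathcal C}(w)\gtrsim U\ell$.
2. On every bad cluster, $h_{\mathcal C}(w)\gtrsim\ell$.

*Proof.* In each good cluster $\mathcal C$, choose an *anchor* $a$ that minimizes $|g_{\mathcal C}^\top x_a|$. Then $|g^\top x_a|\le3\ell$. Let $\mathcal A$ be the set of anchors. Let $\mathcal P$ be the set of points $k$ in bad clusters with $|g^\top x_k|\le\ell$.

By goodness, no anchor is a neighbor of another point of $\mathcal A\cup\mathcal P$. Regularity then gives

$$\sum_{k\in(\mathcal A\cup\mathcal P)\setminus\{a\}}|G_{ak}|\le\tfrac18\quad(a\in\mathcal A),\qquad\sum_{a\in\mathcal A}|G_{ka}|\le\tfrac18\quad(k\in\mathcal P).\tag{6}$$

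So the Gram matrix of the anchors is at least $\frac78I$. Let $\Pi$ project onto the orthogonal complement of their span. By (6), $\|\Pi x_k\|^2\ge1/2$ for $k\in\mathcal P$.

Choose $w_0\in g+\mathrm{span}\{x_a:a\in\mathcal A\}$ such that $w_0^\top x_a=g_{\mathcal C}^\top x_a$ for each anchor $a$ and its cluster $\mathcal C$. Let $\omega=\ell/(8N)$. Choose $\beta\in\{\pm\omega\}^{\mathcal P}$ to maximize

$$\frac12\Big\|\sum_{k\in\mathcal P}\beta_k\Pi x_k\Big\|^2+\sum_{k\in\mathcal P}\beta_k\,w_0^\top x_k,$$

and set $w=w_0+\sum_{k\in\mathcal P}\beta_k\Pi x_k$.

Extend $\beta$ to $\mathcal A$ so that $w-g=\sum_{k\in\mathcal A\cup\mathcal P}\beta_kx_k$. At each anchor, $|(w-g)^\top x_a|\le\ell$, so (6) gives $|\beta_a|\le\ell+\|\beta\|_\infty/8$. Hence

$$\|\beta\|_\infty\le2\ell,\qquad\|w-g\|\le2\sqrt D\,\rho\le1.$$

We now check three kinds of points.

**Case 1: $k\in\mathcal P$.** Negating $\beta_k$ does not increase the objective. This says that $\beta_k\,w^\top x_k\ge\omega^2\|\Pi x_k\|^2$, so $|w^\top x_k|\ge\omega/2$.

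**Case 2: $i$ lies in a good cluster $\mathcal C$ with anchor $a$.** Since $w-g_{\mathcal C}$ is orthogonal to $x_a$,

$$|(w-g_{\mathcal C})^\top x_i|\le3\sqrt D\,\rho\,\|x_i-x_a\|\le\tfrac14|g_{\mathcal C}^\top(x_i-x_a)|\le\tfrac12|g_{\mathcal C}^\top x_i|.$$

The second step uses goodness and $\theta-\ell\ge12\sqrt D\rho$. The third uses the choice of the anchor. So the sign is preserved, and (4) bounds the margin.

**Case 3: all other $i$.** Here $|g^\top x_i|>\ell$. In the sum $(w-g)^\top x_i=\sum_k\beta_kG_{ik}$, non-neighbors contribute at most $\ell/4$, and neighbors in $\mathcal P$ contribute at most $N\omega=\ell/8$. Neighbors in $\mathcal A$ contribute at most $2N\ell$, and they exist only if $|g^\top x_i|>\theta\ge13N\ell$. In either situation,

$$|(w-g)^\top x_i|\le\tfrac12|g^\top x_i|.$$

So $|w^\top x_i|\ge\ell/2$, and $w$, $g$ and $g_{\mathcal C}$ give $x_i$ the same sign. ∎

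### D.5 Main result

*Proof of Lemma D.1.* Take $w$ from Lemma D.4 when $g$ is regular, and take $w=g$ otherwise. By Lemma D.2(2), we always have $\|Z(w)\|^2,\|\widetilde Z\|^2\lesssim1/\mu$. By (5), irregular $g$ therefore contribute $\lesssim1/n\le\rho$ to the expectations below.

Let $g$ be regular. If $w$ separates the two points of $b=(i,k)$, then $h_{\mathcal C(b)}(w)\le|w^\top(x_i-x_k)|\le(R+1)d_b$. Hence, for every $b$,

$$\chi_b(w)^2\lesssim1+\min\{1/h_{\mathcal C(b)}(w),\ 1/\mu\}.\tag{7}$$

*Cost.* Lemma D.2(2), Lemma D.4 and (7) give

$$\mathbb E\|Z(w)\|^2\lesssim\sqrt n+\mathbb E\min\Big\{\frac1{U\ell},\frac1\mu\Big\}\lesssim\frac1\ell=\frac{\sqrt n}\rho.$$

By Lemma D.2(1), $\|M^{1/2}\Psi(w)\|\lesssim\|Z(w)\|$. Since $G/4\preceq H$, the second claim of the lemma follows.

*Bias.* For regular $g$, the matrices $Z(w)$ and $\widetilde Z$ differ only in rows from bad clusters. If $\mathcal C=\mathcal C(b)$ is bad, some $u\in\mathcal U_{\mathcal C}$ has $|g^\top u|\le\theta$, and hence $|g_{\mathcal C}^\top u|\le2\theta$. Lemma D.2(3) gives

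$$\Pr[\mathcal C\text{ is bad}]\lesssim\ell\rho,\qquad\mathbb E\big[\chi_b(g_{\mathcal C})^2\,\mathbf 1\{\mathcal C\text{ is bad}\}\big]\lesssim\rho.$$

On a bad cluster, Lemma D.4 and (7) give $\chi_b(w)^2\lesssim1/\ell$.

Let $\alpha^\top(H+\lambda I)\alpha=1$, and write $\alpha=B^\top a$ with $\|a\|\lesssim1$. By Lemma D.2(2),

$$\mathbb E\|a^\top(Z(w)-\widetilde Z)\|^2\lesssim\rho+\Big(\frac1\ell+\sqrt n\Big)\ell\rho\lesssim\rho.\tag{8}$$

Also $\mathbb E\|a^\top Z(g)\|^2=\mathbb E\|\alpha^\top\Psi(g)\|^2\le4$. By Lemma D.3, $\mathbb E\|a^\top\widetilde Z\|^2$ differs from this value by $\lesssim\rho$. Together with (8) and Cauchy–Schwarz, this gives

$$4\,\big|\alpha^\top(\mathbb EK(w)-H)\alpha\big|=\Big|\mathbb E\|a^\top Z(w)\|^2-\mathbb E\|a^\top Z(g)\|^2\Big|\lesssim\sqrt\rho.\qquad∎$$

*Proof of Theorem 3.3.* Choose $C_0$ so that the bias in Lemma D.1 is at most $\epsilon/2$. Let $Y(w)=M^{1/2}K(w)M^{1/2}$ and $T=\mathbb E\|Y(w)\|$.

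Sample independently from the law of $w$ tilted by $\|Y(w)\|/T$, and multiply each sampled matrix by $T/\|Y(w)\|$. The resulting matrices have norm $T$ and mean $\mathbb EY(w)\preceq2I$. By Lemma A.1, an average of $O(\epsilon^{-2}(1+T)\log n)$ of them is within $\epsilon/2$ of this mean with positive probability.

Each sample is a pair of reweighed ReLU neurons, and $T\le\epsilon^{-2}Q^{C+C_0}\sqrt n$. This gives the stated width. ∎

## E Lower bounds

### E.1 Definitions

We use the parameters of Section 3.3. Index the coordinates of $\mathbb R^d$ by $[k]\times\mathbb Z_P$ and one further symbol $*$.

Consider the words $u\in\mathbb Z_P^k$ with $\sum_l(-1)^lu_l=0$. Distinct words differ in at least two positions. Since $k$ is even, the words split into $P^{k-2}$ orbits under adding $(1,\dots,1)$.

Choose $N$ orbits, and let $\mathcal F$ be the corresponding family of $NP$ coordinate sets $S=\{(l,u_l):l\in[k]\}$. Every coordinate other than $*$ lies in exactly $N$ sets. The sets $S\setminus\{a\}$, for $a\in S\in\mathcal F$, are all distinct.

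For an angle $\theta$, the $n$ data points are

$$x(S,\zeta)=\frac{\cos\theta}{\sqrt k}\sum_{a\in S}\zeta_ae_a+\zeta_*\sin\theta\;e_*,\qquad S\in\mathcal F,\quad\zeta\in\{\pm1\}^{S\cup\{*\}}.$$

The matrix $X^\top X$ is diagonal. Its entry at $*$ is $n\sin^2\theta$, and its other entries are $n\cos^2\theta/(d-1)$.

Two points $x_i,x_j$ are *twins* if they differ only in $\zeta_*$. A Gaussian neuron separates them with probability $2\theta/\pi$, so

$$\frac{2\theta}\pi\le(e_i-e_j)^\top H(e_i-e_j)\le\frac{2\theta}\pi+4\theta^2.\tag{9}$$

### E.2 Arbitrary activations

*Proof of Theorem 3.7.* Take $\sin^2\theta=1/d$, so that $X^\top X=\frac ndI$. Let $\gamma_1,\dots,\gamma_m\in\mathbb R^n$ be any vectors whose kernel $\widehat H$ satisfies (1) with $\epsilon=1/2$.

For $T\subseteq S\cup\{*\}$, let $\alpha_{S,T}$ have entry $2^{-k-1}\prod_{a\in T}\zeta_a$ at $x(S,\zeta)$, and zero at the points of other sets. Write $\widehat\gamma_r(S,T)=\langle\alpha_{S,T},\gamma_r\rangle$.

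*The gates must vary.* Let $\alpha=\alpha_{S,S}$. The tensor $\sum_i\alpha_ix_i^{\otimes k}$ has an entry equal to $(\cos\theta/\sqrt k)^k$. Since $k$ is even, (2) gives $\alpha^\top H\alpha\ge c_k'$ for some $c_k'>0$. By (1),

$$\frac{c_k'-\lambda}2\le\alpha^\top\widehat H\alpha=\sum_r\Big(\frac{\cos^2\theta}k\sum_{a\in S}\widehat\gamma_r(S,S\setminus\{a\})^2+\frac1d\,\widehat\gamma_r(S,S\cup\{*\})^2\Big).$$

By Jensen's inequality, $\sum_r\widehat\gamma_r(S,S\cup\{*\})^2\le\max_i\widehat H_{ii}\le2$. So for large $d$, every $S\in\mathcal F$ satisfies

$$\sum_r\sum_{a\in S}\widehat\gamma_r(S,S\setminus\{a\})^2\ge c_k'/4.\tag{10}$$

*No single gate can vary much.* Let $V$ have columns $\alpha_{S,(S\setminus\{a\})\cup\{*\}}$, for $a\in S\in\mathcal F$. Coordinate sign changes permute the data and preserve $H$. The columns of $V$ transform by distinct characters of this group, so $V^\top(H+\lambda I)V$ is diagonal.

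Each column is an average of vectors $\pm\frac12(e_i-e_j)$ over twins. By (9) and $\lambda\le d^{-1/2}$, the diagonal entries are at most $C/\sqrt d$. Hence $V^\top\widehat HV\preceq(C/\sqrt d)I$.

Let $f_r=\mathrm{diag}(\gamma_r)Xe_*$. Since $f_rf_r^\top\preceq\widehat H$,

$$\frac1d\sum_{S\in\mathcal F}\sum_{a\in S}\widehat\gamma_r(S,S\setminus\{a\})^2=\|V^\top f_r\|^2\le\frac C{\sqrt d}.$$

Summing over $r$ and using (10) gives $m\ge c_k'|\mathcal F|/(4C\sqrt d)$. Finally, $|\mathcal F|=2^{-k-1}n$. ∎

### E.3 Importance sampling

*Proof of Theorem 3.8.* Take $\theta=1/(100kn^2)$. Then $\|X\|^2\le n/(d-1)\le2n/d$ and $\lambda\le\theta/10$.

Each pair of twins has a center $z=k^{-1/2}\sum_{a\in S}\zeta_ae_a$. Keep only one of the two pairs with centers $z$ and $-z$. This leaves $n/4$ pairs, whose centers satisfy $|\langle z,z'\rangle|\le1-2/k$.

A vector $g$ separates the pair with center $z$ only if $|g^\top z|\le|g_*|\tan\theta$. Condition on $g_*$ and apply Lemma A.3. Two given pairs are then both separated with probability at most $k\tan^2\theta$. So the set $E$ of vectors that separate at least two retained pairs has Gaussian measure at most $kn^2\theta^2$.

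For every $q$, the expectation of $\sum_rc_r^2\mathbf 1\{w_r\in E\}$ is the Gaussian measure of $E$, and $\mathbb E\sum_rc_r^2=1$. By Markov's inequality, with probability at least $3/4$,

$$\sum_rc_r^2\le8,\qquad\sum_{r:\,w_r\in E}c_r^2\le8kn^2\theta^2.$$

Since $m<n/4$, some retained pair $(i,j)$ is separated by no neuron outside $E$. For $\alpha=e_i-e_j$,

$$\alpha^\top\widehat H\alpha\le32\theta^2+8kn^2\theta^2\le0.09\,\theta.$$

But (1) and (9) would require $\alpha^\top\widehat H\alpha\ge\theta/\pi-\lambda>0.2\,\theta$. ∎
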